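# Exact Worst-Case Rates of Minimization of the Regularized Expected Error over Kernel Models

Claude

*Autonomous unpublished manuscript*

Minimization of the regularized expected error over linear combinations of $n$ kernel functions is compared with its minimization over the whole reproducing kernel Hilbert space. The worst-case gap between the two infima is determined exactly, for every $n$, every regularization parameter, and every bound on the kernel. So is the worst-case distance in the kernel norm between the two minimum points. Under arbitrary additive capacity and source conditions, the number of kernel units needed for a given accuracy is determined to within one unit. For the empirical error, networks meeting the bounds are constructed deterministically with polynomially many arithmetic operations.

*Key words:* kernel models; regularization; model complexity; sharp constants; volume sampling

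*MSC2020 subject classification:* Primary: 68Q32, 41A44; secondary: 41A25, 46E22

## 1. Introduction

The solution of a learning problem regularized by a kernel norm generally involves as many kernel functions as there are data. In applications one prefers networks with a much smaller number $n$ of units, and so one needs to know the cost of this restriction. Let $\Delta_n$ be the amount by which it increases the infimum of the regularized expected error.

Kůrková and Sanguineti [13, Theorem 3.2], extending their work [12] on the empirical error, proved that

$$\Delta_n\le \frac{b_0}{n}\|f_\rho\|_{l^1}^2+\frac{c_0}{\sqrt n}\|f_\rho\|_{l^1}, \tag{1}$$

where $b_0=(s_K^2+\gamma)s_K^2/\gamma^2$ and $c_0=s_Ks_Y(s_K+\sqrt\gamma)^2/\gamma^{3/2}$. Here $\gamma$ is the regularization parameter, $s_K^2$ bounds the kernel, $s_Y$ bounds the outputs, and $\|f_\rho\|_{l^1}$ is the $l^1$-norm of the eigenfunction coefficients of the regression function. They deduced estimates for suboptimal solutions in the kernel norm and in the supremum norm. Their tool was the Maurey–Jones–Barron theorem (Barron [1]), and they left tightness and constructiveness open.

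Better orders of convergence are available from other work. Bounds of order $1/n$ are standard in the sparse minimization of smooth functionals (Shalev-Shwartz et al. [18]; for kernel regression, see Zhang [19]). Analyses of the Nyström method bound the number of units by an effective dimension, up to constants and logarithms (El Alaoui and Mahoney [8], Rudi et al. [17], Musco and Musco [15]). The logarithms can be removed by the sampling theorems of Dolbeault et al. [7] and Chkifa et al. [3]. Karvonen and Santin [11] obtained entropy-based rates for greedy choices of centers, and Neumayer and Ullrich [16] found a sharp constant for the related problem of uniform sampling recovery. To our knowledge, the worst-case value of $\Delta_n$ itself has not been determined.

We determine it here. For kernels with $s_K^2\le s$, the smallest constant $\Phi_n$ such that $\Delta_n\le\Phi_n\|f_\rho\|_{\mathscr L^2}^2$ always holds is given by

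$$\frac1{\Phi_n}=\inf_{\substack{0<a<s\\ m=n,n+1,\dots}}\left\{1+\frac\gamma a+\frac{n\,m^2(a+\gamma)^2}{(m-n+1)(s-a)(s-a+\gamma m)}\right\}. \tag{2}$$

It remains the smallest constant when the $\mathscr L^2$-norm is replaced with the larger quantities $\|f_\rho\|_{l^1}$ or $s_Y$, and it satisfies $\Phi_n\le s/(s+\gamma n)$. We also find the best constant in the kernel-norm estimate. For the supremum-norm estimate, our constant is best within a factor of two and asymptotically exact. Finally, for classes defined by additive conditions on the eigenvalues and on the regression function, we give the required number of units with an error of at most one.

The starting point is *volume sampling*, introduced by Deshpande et al. [6]. We use the formula for its mean error due to Belhadji et al. [2]. Ratios of elementary symmetric functions were used in this context by Guruswami and Sinop [9], and simplex configurations provide lower bounds for column selection in [6, 9]. Li et al. [14] applied volume sampling to kernel regression, with volumes measured in the kernel norm. We measure them in the norm defined by the regularized functional. The main new step is to show that the resulting bound is extremal on the spectra of simplices, where it is an equality.

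Section 2 sets up the notation and expresses the problem in spectral terms. The exact worst-case rates are derived in §3, and the estimates of model complexity in §4. The empirical error and the construction of networks are treated in §5, and §6 is a short discussion. The appendices contain facts on symmetric functions and two of the proofs.

## 2. The regularized expected error as a squared distance

Fix $\gamma>0$. A *problem* consists of a compact set $X\subset\mathbb R^d$, a bounded set $Y\subset\mathbb R$, a Borel probability measure $\rho$ on $X\times Y$, and a continuous symmetric positive semidefinite kernel $K$ on $X$. It is *nondegenerate* if all nonempty open subsets of $X\times Y$ have positive measure. Our upper bounds do not need nondegeneracy, which is assumed in [13], and our lower bounds are proved for nondegenerate problems.

Let $\rho_X$ be the marginal of $\rho$ on $X$, let $\|\cdot\|_2$ be the norm of $\mathscr L^2_{\rho_X}(X)$, and let $f_\rho(x)=\int_Yy\,d\rho(y\mid x)$. Write $\mathscr H_K(X)$ for the reproducing kernel Hilbert space, $K_x=K(x,\cdot)$, $s_K^2=\sup_xK(x,x)$, and $s_Y$ for the essential supremum of $|y|$. We denote by $f_\gamma$ the minimum point over $\mathscr H_K(X)$ of

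$$\mathscr E_{\rho,\gamma,K}(f)=\int_{X\times Y}(f(x)-y)^2\,d\rho+\gamma\|f\|_K^2 .$$

With $\operatorname{span}_nG_K$ the set of linear combinations of at most $n$ functions $K_x$, $x\in X$, we put

$$\Delta_n=\inf_{f\in\operatorname{span}_nG_K}\mathscr E_{\rho,\gamma,K}(f)-\mathscr E_{\rho,\gamma,K}(f_\gamma).$$

Let $\lambda_i$ be the positive eigenvalues of the operator $L_Kh=\int h(x)K_x\,d\rho_X$, repeated according to multiplicity. Let $\phi_i$ be corresponding $\mathscr L^2_{\rho_X}$-orthonormal eigenfunctions, each identified with the element $\lambda_i^{-1}L_K\phi_i$ of $\mathscr H_K(X)$. By Mercer's theorem (see Cucker and Smale [4]), $K(x,x)=\sum_i\lambda_i\phi_i(x)^2$ on the support of $\rho_X$. Hence $\sum_i\lambda_i\le s_K^2$. Set

$$c_i=\langle f_\rho,\phi_i\rangle_2,\qquad R^2=\sum_ic_i^2,\qquad\|f_\rho\|_{l^1}=\sum_i|c_i| .$$

Then $R\le\|f_\rho\|_2\le s_Y$ and $R\le\|f_\rho\|_{l^1}$, and the last quantity may be infinite. We also use

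$$t(\lambda)=\frac{\lambda}{\lambda+\gamma},\qquad\mu(\lambda)=\lambda(\lambda+\gamma),\qquad\langle f,h\rangle_\gamma=\langle f,h\rangle_2+\gamma\langle f,h\rangle_K .$$

The norm $\|\cdot\|_\gamma$, which appears in [13, Proposition 2.1], is equivalent to $\|\cdot\|_K$. The next proposition collects standard facts about it.

**Proposition 2.1.** *The functions $u_i=\sqrt{t(\lambda_i)}\,\phi_i$ are orthonormal with respect to $\langle\cdot,\cdot\rangle_\gamma$, and*

(i) *$\mathscr E_{\rho,\gamma,K}(f)-\mathscr E_{\rho,\gamma,K}(f_\gamma)=\|f-f_\gamma\|_\gamma^2$ for all $f\in\mathscr H_K(X)$;*

(ii) *$f_\gamma=\sum_ic_i\sqrt{t(\lambda_i)}\,u_i$, and $K_x=\sum_i\sqrt{\mu(\lambda_i)}\,\phi_i(x)u_i$ for $x$ in the support of $\rho_X$;*

(iii) *$\langle h,f_\gamma\rangle_\gamma\le R\|h\|_2$ for all $h\in\mathscr H_K(X)$.*

**Proof.** We have $\mathscr E_{\rho,\gamma,K}(f)=\|f\|_\gamma^2-2\langle f,f_\rho\rangle_2+\int y^2d\rho$. So $f_\gamma$ is characterized by $\langle h,f_\gamma\rangle_\gamma=\langle h,f_\rho\rangle_2$ for all $h$, and (i) follows.

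The reproducing property gives $\langle h,\phi_i\rangle_K=\lambda_i^{-1}\langle h,\phi_i\rangle_2$. Therefore

$$\langle h,u_i\rangle_\gamma=t(\lambda_i)^{-1/2}\langle h,\phi_i\rangle_2 .$$

This yields orthonormality and the coefficients in (ii). It also shows that the closed span $H_1$ of the $u_i$ has the same orthogonal complement for $\langle\cdot,\cdot\rangle_K$ and $\langle\cdot,\cdot\rangle_\gamma$.

For $x$ in the support, Mercer's formula is Parseval's equality for $K_x$ in the $K$-orthonormal system $\{\sqrt{\lambda_i}\phi_i\}$, so $K_x\in H_1$. Thus every function orthogonal to $H_1$ vanishes on the support and is orthogonal to $f_\gamma$. Hence $f_\gamma\in H_1$, which proves (ii). Finally, $\langle h,f_\gamma\rangle_\gamma=\sum_ic_i\langle h,\phi_i\rangle_2\le R\|h\|_2$. □

For a nonnegative summable sequence $\xi$, let $e_k(\xi)$ be its $k$th elementary symmetric function, with $e_0=1$ and $e_{-1}=0$. Let $\xi^{(i)}$ be $\xi$ with its $i$th term deleted. For $k\ge1$, put $\kappa_k(\xi)=e_k(\xi)/e_{k-1}(\xi)$ if $e_k(\xi)>0$, and $\kappa_k(\xi)=0$ otherwise. Write $\boldsymbol\mu=(\mu(\lambda_i))_i$ and

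$$Q(a,z)=t(a)\,\frac{z}{z+\mu(a)},\qquad a>0,\ z\ge0 .$$

The function $Q$ is strictly increasing in $z$. The next estimate is the formula of Belhadji et al. [2], applied to the inner product $\langle\cdot,\cdot\rangle_\gamma$. A proof is included in Appendix B.

**Proposition 2.2.** *For every problem and every positive integer $n$,*

$$\Delta_n\le\sum_ic_i^2\,Q\big(\lambda_i,\kappa_n(\boldsymbol\mu^{(i)})\big). \tag{3}$$

*Suppose that there are at least $n$ positive eigenvalues. Draw $(x_1,\dots,x_n)$ with density, relative to $\rho_X^n$, proportional to $\det(\langle K_{x_j},K_{x_k}\rangle_\gamma)_{j,k}$. Then the right-hand side of (3) is the mean squared $\|\cdot\|_\gamma$-distance from $f_\gamma$ to the span of $K_{x_1},\dots,K_{x_n}$.*

For $a,\ell>0$ and a positive integer $m$, the *simplex problem* $\mathscr S(a,\ell,m)$ has $X=\{0,\dots,m\}$, $Y=\{1\}$, the uniform measure, and the kernel

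$$K(x,x')=a-\ell+(m+1)\ell\,\delta_{xx'} .$$

Here $L_K$ has the eigenvalue $a$ on constants and the eigenvalue $\ell$ on their $m$-dimensional orthogonal complement. Thus $K$ is positive definite, with $K(x,x)=a+m\ell$. Taking $f_\rho\equiv1$ as one of the $\phi_i$, we have $R=s_Y=\|f_\rho\|_{l^1}=1$.

**Proposition 2.3.** *For $1\le n\le m$, the problem $\mathscr S(a,\ell,m)$ satisfies*

$$\Delta_n=Q\Big(a,\frac{m-n+1}{n}\,\mu(\ell)\Big).$$

**Proof.** The problem is invariant under permutations of $X$, so all sets of $n$ distinct centers give the same distance. Tuples with a repeated center have zero Gram determinant. Hence (3) is an equality. For $m$ copies of $\mu(\ell)$, we have $\kappa_n=\mu(\ell)\binom mn/\binom m{n-1}=(m-n+1)\mu(\ell)/n$. □

## 3. Exact rates of approximate minimization

Fix $s>0$ and a positive integer $n$. For $b\ge0$ and $0<a\le s$, define

$$\Lambda_n(b)=\sup_{m\ge n}\frac{m-n+1}{n}\,\mu\Big(\frac bm\Big),\qquad F_n(a)=Q\big(a,\Lambda_n(s-a)\big), \tag{4}$$

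where $m$ runs over integers. Note that $F_n(s)=0$. Put

$$\Phi_n=\sup_{0<a<s}F_n(a),\qquad\Psi_n=\max_{0\le u\le\Phi_n}u(1-u).$$

This definition of $\Phi_n$ agrees with (2), because

$$\frac1{Q(a,z)}=1+\frac\gamma a+\frac{(a+\gamma)^2}{z}\qquad(z>0). \tag{5}$$

We have to maximize (3) over spectra with bounded sum. The ratio $\kappa_n$ favors equal arguments, whereas the convex function $\mu$ favors a concentrated spectrum. The next lemma shows that the optimum is nevertheless flat on its support.

**Lemma 3.1.** *Let $\ell_j\ge0$ and $\sum_j\ell_j\le b$. Then*

$$\kappa_n\big(\mu(\ell_1),\mu(\ell_2),\dots\big)\le\Lambda_n(b).$$

*If at most $M$ terms are nonzero, where $M\ge n$, then the supremum in (4) may be restricted to $m\le M$.*

**Proof.** Let $\Lambda$ be the restricted supremum, and consider

$$J(\ell)=(e_n-\Lambda e_{n-1})\big(\mu(\ell_1),\dots,\mu(\ell_M)\big)$$

on the compact set $\{\ell\in[0,\infty)^M:\sum_j\ell_j\le b\}$. It suffices to prove $J\le0$, since the inequality $e_n\le\Lambda_n(b)e_{n-1}$ then passes to infinite sequences by taking limits. For $n=1$, we have $\sum_j\mu(\ell_j)\le\mu(b)\le\Lambda$.

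Let $n\ge2$, and suppose that $J$ has a positive maximum at $\ell$. At this point $\kappa_n>\Lambda$, and at least $n$ coordinates are positive. Take any two positive coordinates, say $\ell_1$ and $\ell_2$. Put $\sigma=\ell_1+\ell_2$, $P=\ell_1\ell_2$, and $\xi=(\mu(\ell_j))_{j\ge3}$. Then

$$\mu(\ell_1)+\mu(\ell_2)=\sigma^2+\gamma\sigma-2P,\qquad\mu(\ell_1)\mu(\ell_2)=P(P+\gamma\sigma+\gamma^2).$$

The $k$th elementary symmetric function of the whole sequence equals

$$e_k(\xi)+\big(\mu(\ell_1)+\mu(\ell_2)\big)e_{k-1}(\xi)+\mu(\ell_1)\mu(\ell_2)e_{k-2}(\xi).$$

So, with $\sigma$ and $\xi$ fixed, $J$ is a quadratic polynomial in $P\in[0,\sigma^2/4]$ with leading coefficient

$$C=e_{n-2}(\xi)-\Lambda e_{n-3}(\xi).$$

For $n=2$ we have $C=1$. For $n\ge3$, two applications of (A2) from Appendix A give $\kappa_{n-2}(\xi)\ge\kappa_n>\Lambda$, so again $C>0$. Thus $J$ is strictly convex in $P$ and can be maximal only at an endpoint. As $P>0$, it follows that $P=\sigma^2/4$, that is, $\ell_1=\ell_2$.

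Consequently, all positive coordinates are equal. If there are $m$ of them, then $n\le m\le M$ and each is at most $b/m$. Hence $\kappa_n\le(m-n+1)\mu(b/m)/n\le\Lambda$, a contradiction. □

We can now prove the main estimates.

**Theorem 3.1.** *Let $n$ be a positive integer and $\varepsilon_n\ge0$. Consider any problem with $s_K^2\le s$, and let $f_n\in\operatorname{span}_nG_K$ satisfy $\mathscr E_{\rho,\gamma,K}(f_n)\le\inf_{\operatorname{span}_nG_K}\mathscr E_{\rho,\gamma,K}+\varepsilon_n$. Put*

$$B_n=\min\Big\{\Phi_nR^2+\varepsilon_n,\ \big(R\sqrt{\Psi_n}+\sqrt{2\varepsilon_n}\big)^2\Big\}.$$

*Then*

(i) $\Delta_n\le\sum_ic_i^2F_n(\lambda_i)\le\Phi_nR^2$;

(ii) $\|f_n-f_\gamma\|_K^2\le B_n/\gamma$;

(iii) $\sup_{x\in X}|f_n(x)-f_\gamma(x)|^2\le sB_n/\gamma$.

**Proof.** (i) For each $i$, we have $\sum_{j\ne i}\lambda_j\le s-\lambda_i$. Lemma 3.1 gives $\kappa_n(\boldsymbol\mu^{(i)})\le\Lambda_n(s-\lambda_i)$, and we substitute this into (3).

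(ii) By (i) and Proposition 2.1(i),

$$\gamma\|f_n-f_\gamma\|_K^2\le\|f_n-f_\gamma\|_\gamma^2\le\Delta_n+\varepsilon_n\le\Phi_nR^2+\varepsilon_n .$$

This suffices when $R=0$, so let $R>0$. Let $g$ be the $\langle\cdot,\cdot\rangle_\gamma$-orthogonal projection of $f_\gamma$ on the span of $f_n$. Put $r=f_\gamma-g$ and $q=\|r\|_\gamma^2$. Since $g\in\operatorname{span}_nG_K$, the numbers $\varepsilon'=q-\Delta_n$ and $\varepsilon''=\|f_n-g\|_\gamma^2$ are nonnegative. By Pythagoras' theorem, their sum is at most $\varepsilon_n$.

Proposition 2.1(iii) gives $q=\langle r,f_\gamma\rangle_\gamma\le R\|r\|_2$. Therefore

$$\gamma\|r\|_K^2=q-\|r\|_2^2\le q-\frac{q^2}{R^2}\le\Delta_n-\frac{\Delta_n^2}{R^2}+\varepsilon'\le R^2\Psi_n+\varepsilon' .$$

By the triangle inequality,

$$\sqrt\gamma\,\|f_n-f_\gamma\|_K\le R\sqrt{\Psi_n}+\sqrt{\varepsilon'}+\sqrt{\varepsilon''}\le R\sqrt{\Psi_n}+\sqrt{2\varepsilon_n}.$$

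(iii) This follows from (ii) and the inequality $|h(x)|\le s_K\|h\|_K$. □

The size of $\Phi_n$ is governed by the ratio $\tau=\gamma n/s$.

**Proposition 3.1.** *Let $s,\gamma>0$, let $n$ be a positive integer, and let $\tau=\gamma n/s$. Then*

(i) $\dfrac1{5(1+\tau)}\le\Phi_n\le\dfrac1{1+\tau}$;

(ii) *for $n\ge1+s/\gamma$ and $0<a<s$,*

$$\frac1{F_n(a)}=1+\frac\gamma a+\tau\,\frac{(1+a/\gamma)^2}{1-a/s}; \tag{6}$$

(iii) *for fixed $s$ and $\gamma$, both $\tau\Phi_n$ and $\tau\Psi_n$ tend to $1$ as $n\to\infty$.*

**Proof.** With $\ell=b/m$, the expression under the supremum in (4) equals $(b-(n-1)\ell)(\ell+\gamma)/n$. Letting $m\to\infty$ for the lower bound, we obtain

$$\frac{b\gamma}n\le\Lambda_n(b)\le\frac bn\Big(\gamma+\frac bn\Big).$$

Equality holds on the left when $(n-1)\gamma\ge b$. By (5), this proves (ii), and it shows that (6) holds with "$\le$" for every $n$.

If $a\le s/n$, then $\gamma/a\ge\tau$. If $a>s/n$, then $\Lambda_n(s-a)\le s(\gamma+a)/n$, so $(a+\gamma)^2/\Lambda_n(s-a)\ge\tau$. In both cases, (5) gives $1/F_n(a)\ge1+\tau$.

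For the other inequality in (i), take $\theta=\gamma/(s+\gamma)$ and $a=s\theta/2$. The right-hand side of (6) becomes

$$3+\frac{2\gamma}s+\tau\frac{(3-\theta)^2}{2(2-\theta)}\le3+2\tau+\frac94\tau\le5(1+\tau).$$

Finally, (6) gives $\tau F_n(a)\to(1-a/s)/(1+a/\gamma)^2$ for fixed $a$. Letting $a\to0$ and using (i), we get $\tau\Phi_n\to1$. Since $\Psi_n=\Phi_n(1-\Phi_n)$ for large $n$, (iii) follows. □

The next theorem shows that the constants in Theorem 3.1 are the right ones.

**Theorem 3.2.** *Let $s,\gamma>0$ and let $n$ be a positive integer. Consider all nondegenerate problems with $X$ finite, $Y=\{1\}$, and $K(x,x)=s$ for all $x$, and all minimum points $f_n$ of $\mathscr E_{\rho,\gamma,K}$ over $\operatorname{span}_nG_K$. Then*

(i) *the supremum of $\Delta_n$ equals $\Phi_n$, and it is approached by problems with $R=s_Y=\|f_\rho\|_{l^1}=1$;*

(ii) *the supremum of $\|f_n-f_\gamma\|_K^2$ equals $\Psi_n/\gamma$;*

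(iii) *the supremum of $\max_x|f_n(x)-f_\gamma(x)|^2$ equals $\alpha_ns\Psi_n/\gamma$, where $1/2\le\alpha_n\le1$, and $\alpha_n\to1$ as $n\to\infty$ with $s$ and $\gamma$ fixed.*

**Proof.** Since $R\le1$, the upper bounds follow from Theorem 3.1 with $\varepsilon_n=0$. By Proposition 2.3, the supremum of $\Delta_n$ over the problems $\mathscr S(a,(s-a)/m,m)$, $m\ge n$, is $F_n(a)$. This proves (i). The lower bounds in (ii) and (iii) need a further construction, which is given in Appendix C. □

For $s=s_K^2$, we have $\Phi_nR^2\le b_0\|f_\rho\|_{l^1}^2/n$. So Theorem 3.1 implies all three estimates of [13, Theorem 3.2] with the terms of order $1/\sqrt n$ deleted. Table 1 compares the results. For example, with its normalization, $\gamma=0.01$, and $n=1000$, the bound (1) is about $48$, whereas $\Phi_n$ is about $0.049$.

**Table 1.** Bounds for $s_K=s_Y=R=\|f_\rho\|_{l^1}=1$ and $\varepsilon_n=0$.

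| Quantity | Bound from [13] | Bound from Theorem 3.1 | Tightness |
|---|---|---|---|
| $\Delta_n$ | $b_0/n+c_0/\sqrt n$ | $\Phi_n$ | exact |
| Squared kernel-norm error | $(b_0/n+c_0/\sqrt n)/\gamma$ | $\Psi_n/\gamma$ | exact |
| Squared uniform error | $(b_0/n+c_0/\sqrt n)/\gamma$ | $\Psi_n/\gamma$ | within a factor 2; asymptotically exact |

When $s=1$ and $a>\ell$, the kernel of a simplex problem is the Gaussian kernel on the vertices of a suitably scaled regular simplex in $\mathbb R^m$. For $n\ge1+1/\gamma$, the supremum in Theorem 3.2(i) is approached by letting $m\to\infty$ with $a$ fixed. In this range, $\Phi_n$ is therefore also the exact constant for Gaussian networks with centers in $X$, when the dimension is unrestricted.

## 4. Model complexity under capacity and source conditions

Often more is known about a problem than a bound on its kernel. Let $\chi,w\colon(0,\infty)\to(0,\infty)$ be arbitrary functions and $D>0$. Consider the class of all problems satisfying

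$$\sum_i\chi(\lambda_i)\le D,\qquad\sum_iw(\lambda_i)c_i^2\le1 . \tag{7}$$

The first inequality is a *capacity condition*. For $\chi=t$, it bounds the *effective dimension* $\mathscr N(\gamma)=\sum_i\lambda_i/(\lambda_i+\gamma)$. The second is a *source condition*, the usual choice being a negative power of $\lambda$ for $w$.

For $\varepsilon>0$, let $n(\varepsilon)$ be the least positive integer $n$ such that $\Delta_n\le\varepsilon$ for all problems in the class, with $n(\varepsilon)=\infty$ if there is none. Define

$$A=\{a>0:\chi(a)\le D,\ t(a)>\varepsilon w(a)\},\qquad z(a)=\frac{\varepsilon w(a)\mu(a)}{t(a)-\varepsilon w(a)}\quad(a\in A).$$

Thus $Q(a,z(a))=\varepsilon w(a)$. The next theorem reduces the computation of $n(\varepsilon)$ to a maximization in two real variables.

**Theorem 4.1.** *Let $\chi,w$ be positive functions, let $D,\varepsilon>0$, and put*

$$\nu=\sup_{a\in A,\ \ell>0}\ \frac{D-\chi(a)}{\chi(\ell)}\cdot\frac{\mu(\ell)}{\mu(\ell)+z(a)},$$

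*with $\nu=0$ when $A$ is empty. Then*

$$\lceil\nu\rceil\le n(\varepsilon)\le\lceil\nu\rceil+1 .$$

**Proof.** Let $n\ge\nu+1$, and take a problem satisfying (7). By (3), it suffices to show that $Q(\lambda_i,\kappa_n(\boldsymbol\mu^{(i)}))\le\varepsilon w(\lambda_i)$ for each $i$. Write $a=\lambda_i$. If $a\notin A$, the claim follows from $Q(a,\cdot)\le t(a)$.

Suppose that $a\in A$ and the claim fails. Then $\kappa_n(\boldsymbol\mu^{(i)})>z(a)$. In particular, there is another positive eigenvalue, so $\chi(a)<D$. By (A3) and the definition of $\nu$,

$$n-1<\sum_{j\ne i}\frac{\mu(\lambda_j)}{\mu(\lambda_j)+z(a)}\le\frac{\nu}{D-\chi(a)}\sum_{j\ne i}\chi(\lambda_j)\le\nu ,$$

a contradiction.

Conversely, let $1\le n<\nu$. Choose $a\in A$ and $\ell>0$ for which the expression defining $\nu$ exceeds $n$, and put $m=\lfloor(D-\chi(a))/\chi(\ell)\rfloor$. Then $n<(m+1)\mu(\ell)/(\mu(\ell)+z(a))$. Hence $m\ge n$ and

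$$\frac{m-n+1}n\,\mu(\ell)>z(a).$$

Multiply the outputs of $\mathscr S(a,\ell,m)$ by $w(a)^{-1/2}$. The resulting problem satisfies (7), and Proposition 2.3 gives $\Delta_n>Q(a,z(a))/w(a)=\varepsilon$. □

**Corollary 4.1.** *Let $\gamma,D>0$ be fixed and $w\equiv1$.*

(i) *Every problem satisfies $\Delta_n\le R^2\mathscr N(\gamma)/n$ for all $n\ge1$. For the class with $\mathscr N(\gamma)\le D$, one has $n(\varepsilon)\sim D/\varepsilon$ as $\varepsilon\to0$.*

(ii) *For $0<p<1$ and the class with $\sum_i\lambda_i^p\le D$, one has*

$$n(\varepsilon)\sim p^p(1-p)^{1-p}\,D\,(\gamma\varepsilon)^{-p}\qquad(\varepsilon\to0).$$

**Proof.** For $a\in A$, we have $t(a)>\varepsilon$ and $z(a)\ge\varepsilon(a+\gamma)^2$. For the lower bounds we take $a=\sqrt\varepsilon$. In both parts this point lies in $A$ for small $\varepsilon$, with $\chi(a)\to0$ and $z(a)\sim\varepsilon\gamma^2$.

(i) We claim that $\mu(\ell)/(\mu(\ell)+z(a))\le t(\ell)/\varepsilon$ for $a\in A$. This is clear if $t(\ell)\ge\varepsilon$. Otherwise $\ell<a$, and the left-hand side is at most $\mu(\ell)/(\varepsilon(\ell+\gamma)^2)=t(\ell)/\varepsilon$. Hence $\nu\le\max\{0,D/\varepsilon-1\}$.

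Given a problem with $R>0$, divide its outputs by $R$ and take $D=\mathscr N(\gamma)$ and $\varepsilon=D/n$. Theorem 4.1 then gives the stated inequality, which is trivial for $R=0$. Taking $a=\sqrt\varepsilon$ and $\ell\to0$ shows that $\nu\ge(1-o(1))D/\varepsilon$.

(ii) Substituting $\ell=\gamma\varepsilon x$ and using $z(a)\ge\varepsilon\gamma^2$, we get

$$\nu\le D(\gamma\varepsilon)^{-p}\sup_{x>0}\frac{x^{1-p}(1+\varepsilon x)}{1+x(1+\varepsilon x)} .$$

The last fraction is at most $(1+\sqrt\varepsilon)x^{1-p}/(1+x)$ for $x\le\varepsilon^{-1/2}$, and at most $\varepsilon^{p/2}$ otherwise. The maximum of $x^{1-p}/(1+x)$ is $p^p(1-p)^{1-p}$, attained at $x=(1-p)/p$. This value of $x$, together with $a=\sqrt\varepsilon$, gives the matching lower bound. □

Upper bounds of these orders can also be deduced from [3, 7]. What Corollary 4.1 adds is the sharp constants.

## 5. Construction of networks for the regularized empirical error

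For a sample $(x_1,y_1),\dots,(x_M,y_M)$, the regularized empirical error

$$\frac1M\sum_{j=1}^M(f(x_j)-y_j)^2+\gamma\|f\|_K^2$$

is the functional $\mathscr E_{\rho,\gamma,K}$ of the empirical measure. For $n<M$, let $\Phi_{n,M}\le\Phi_n$ be defined by (2) with $m$ restricted to $n\le m\le M-1$.

**Corollary 5.1.** *Let $1\le n<M$ and $s_K^2\le s$. For samples of size at most $M$, denote by $\overline{y^2}$ the mean of the squared outputs. Then*

(i) *$\Delta_n\le\Phi_{n,M}\,\overline{y^2}$, with equality for some kernel and some such sample with all outputs equal to $1$;*

(ii) *a network with at most $n$ centers taken from the sample, whose regularized error exceeds the minimum by at most the right-hand side of (3), can be computed deterministically from the Gram matrix and the outputs. The number of arithmetic operations is polynomial in $M$.*

**Proof.** (i) There are at most $M$ positive eigenvalues, and $R^2\le\overline{y^2}$. So the bound follows from (3) and the second assertion of Lemma 3.1. For each $m$, the expression in (2) tends to infinity as $a\to0$ and as $a\to s$. The restricted infimum is therefore attained, and the corresponding simplex problem gives equality.

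(ii) We use conditional expectations, as Deshpande and Rademacher [5] did for column selection. We may assume that the sample has size $M$. If the $K_{x_j}$ span a space of dimension less than $n$, we select a basis among them and represent $f_\gamma$ exactly.

Otherwise, suppose that a tuple $S$ of $n-k$ centers with linearly independent kernel functions has been chosen. Let a prime denote the $\langle\cdot,\cdot\rangle_\gamma$-orthogonal projection on the complement of their span, and let $\Gamma$ denote the Gram determinant in this inner product. Under the distribution in Proposition 2.2, the conditional mean of the squared distance, given that the first centers are $S$, equals

$$V(S)=\frac{\sum_{|T|=k}\Gamma\big((K_{x_j}')_{j\in T},f_\gamma'\big)}{\sum_{|T|=k}\Gamma\big((K_{x_j}')_{j\in T}\big)},\qquad T\subset\{1,\dots,M\}.$$

For $k\ge1$, $V(S)$ is an average of the values $V(S,x_j)$ over the indices with $K_{x_j}'\ne0$. Append a center minimizing this value. After $n$ steps, the squared distance is at most $V(\emptyset)$, which is the right-hand side of (3). The weights are then found by orthogonal projection.

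Let $\mathbf G$ be the Gram matrix of all the $K'_{x_j}$, and let $\mathbf G^+$ be that of these vectors together with $f_\gamma'$. The denominator of $V(S)$ is the sum of the principal minors of order $k$ of $\mathbf G$. The numerator is the difference of the corresponding sums of order $k+1$ for $\mathbf G^+$ and $\mathbf G$. Up to sign, these sums are coefficients of characteristic polynomials, so they take polynomially many operations.

All the inner products are available. With $\mathscr K=(K(x_i,x_j))_{i,j}$, we have $\langle K_{x_i},K_{x_j}\rangle_\gamma=(\mathscr K^2/M+\gamma\mathscr K)_{ij}$, and $f_\gamma$ has the coefficient vector $(\mathscr K+\gamma MI)^{-1}y$. □

Every upper bound on $\Delta_n$ in this paper was derived from (3). The constructed network therefore meets all of them simultaneously, without knowledge of $s$, $\chi$, or $w$.

## 6. Discussion

Theorems 3.1 and 3.2 give the best possible forms of the first two estimates of Kůrková and Sanguineti [13, Theorem 3.2], the second for exact minimum points. Theorem 4.1 shows that simplex problems remain extremal, up to one unit, under every pair of conditions of the form (7). Two gaps remain: the factor of at most two in the supremum-norm estimate for finite $n$, and the one unit in Theorem 4.1.

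Our lower bounds concern classes of kernels. For a fixed smooth kernel in a fixed dimension, convergence can be much faster, and (3) is then the appropriate estimate. The algorithm in §5 is more expensive than solving the unrestricted problem. Its purpose is to produce a small network with a guarantee that is optimal in the worst case.

## Appendix A. Elementary symmetric functions

Let $\xi$ be nonnegative and summable. Newton's inequalities (Hardy et al. [10, §2.22]) imply $e_{k+1}e_{k-1}\le e_k^2$, also for infinite sequences by taking limits. Hence $\kappa_{k+1}\le\kappa_k$. Separating the terms that contain $\xi_j$ gives

$$e_k(\xi)=e_k(\xi^{(j)})+\xi_je_{k-1}(\xi^{(j)}). \tag{A1}$$

For $k\ge2$,

$$\kappa_k(\xi)\le\kappa_{k-1}(\xi^{(j)}). \tag{A2}$$

To see this, we may assume $e_k(\xi)>0$, so that $e_{k-1}(\xi^{(j)})>0$. With $\kappa'=\kappa_{k-1}(\xi^{(j)})$, we have $e_k(\xi^{(j)})\le\kappa'e_{k-1}(\xi^{(j)})$ and $e_{k-1}(\xi^{(j)})=\kappa'e_{k-2}(\xi^{(j)})$. So (A1) yields $e_k(\xi)\le\kappa'e_{k-1}(\xi)$.

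If $\kappa_n(\xi)>0$, then

$$n-1\le\sum_j\frac{\xi_j}{\xi_j+\kappa_n(\xi)}. \tag{A3}$$

This is trivial for $n=1$. For $n\ge2$, divide the identity $(n-1)e_{n-1}(\xi)=\sum_j\xi_je_{n-2}(\xi^{(j)})$ by $e_{n-1}(\xi)$. By (A1), the result is $n-1=\sum_j\xi_j/(\xi_j+\kappa_{n-1}(\xi^{(j)}))$. Now apply (A2).

## Appendix B. Proof of Proposition 2.2

By Proposition 2.1(i), $\Delta_n$ is the squared $\|\cdot\|_\gamma$-distance from $f_\gamma$ to $\operatorname{span}_nG_K$. Suppose first that there are fewer than $n$ positive eigenvalues. The functions $K_x$ with $x$ in the support span the same space as the $u_i$, because each $u_i$ is an integral of them. This space contains $f_\gamma$, so $\Delta_n=0$.

Otherwise $e_n(\boldsymbol\mu)>0$. Let $x_1,\dots,x_n$ be independent with law $\rho_X$. For an index set $T$ with $|T|=n$, put

$$W_T=\det\big(\sqrt{\mu(\lambda_i)}\,\phi_i(x_j)\big)_{i\in T,\ j\le n}.$$

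Expanding the determinants and using the orthonormality of the $\phi_i$ gives

$$\mathbb E\,W_TW_{T'}=n!\,\delta_{TT'}\prod_{i\in T}\mu(\lambda_i).$$

By the Cauchy–Binet formula, a Gram determinant $\Gamma$ is the sum of the squared maximal minors of the matrix of orthonormal coordinates. So Proposition 2.1(ii) yields

$$\mathbb E\,\Gamma(K_{x_1},\dots,K_{x_n})=n!\,e_n(\boldsymbol\mu).$$

When $f_\gamma$ is appended, the minor indexed by a set $U$ of size $n+1$ equals $\sum_{i\in U}\pm c_i\sqrt{t(\lambda_i)}\,W_{U\setminus\{i\}}$. The mixed terms in its square have mean zero. Summing over $U$, we get

$$\mathbb E\,\Gamma(K_{x_1},\dots,K_{x_n},f_\gamma)=n!\sum_ic_i^2\,t(\lambda_i)\,e_n(\boldsymbol\mu^{(i)}).$$

The second Gram determinant equals the first multiplied by the squared distance from $f_\gamma$ to the span of the $K_{x_j}$. Hence the quotient of the two expectations is the mean described in the proposition, and it is at least $\Delta_n$. By (A1),

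$$t(\lambda_i)\frac{e_n(\boldsymbol\mu^{(i)})}{e_n(\boldsymbol\mu)}=Q\big(\lambda_i,\kappa_n(\boldsymbol\mu^{(i)})\big),$$

which completes the proof. □

## Appendix C. Proof of the lower bounds in Theorem 3.2(ii) and (iii)

We enlarge a simplex problem by $n$ points of small measure, whose kernel functions are useful only when all of them are chosen. This lets us prescribe the minimum point.

*The prescribed residual.* Take $\mathscr S(a,\ell,m)$ with $a+m\ell=s$ and $m\ge n$. Let $H$ be its kernel space, $F$ its value of $\Delta_n$, and $t=t(a)$. Its unrestricted minimum point is the constant $f\equiv t$. Thus $\|f\|_\gamma^2=t$, $\|f\|_2=t$, and $0<F<t$.

Form the orthogonal sum $H'=H\oplus\mathbb R\omega\oplus\mathbb R^{n-1}$, where $\omega$ is a unit vector, and keep the notation $\|\cdot\|_K$ for its norm. Extend $\|\cdot\|_2$ to a seminorm that ignores the last two components, and define $\|\cdot\|_\gamma$ as before. For $0<q<F$, put

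$$r=\frac qtf+\beta\omega,\qquad g=f-r,\qquad\text{where }\beta>0\text{ and }\gamma\beta^2=q-\frac{q^2}t .$$

Then $\|r\|_\gamma^2=\langle r,f\rangle_\gamma=q$ and $\|r\|_2=q$. Hence

$$\langle r,g\rangle_\gamma=0,\qquad\gamma\|r\|_K^2=q-q^2 . \tag{C1}$$

*The enlarged family.* Choose $v_1,\dots,v_n\in\mathbb R^{n-1}$ with zero sum such that any $n-1$ of them are linearly independent. For $n=1$, take $v_1=0$. For $\eta>0$, consider the family

$$K_0,\dots,K_m,\quad\eta g+v_1,\dots,\eta g+v_n. \tag{C2}$$

Its last $n$ members span $\mathbb Rg\oplus\mathbb R^{n-1}$. By (C1), the projection of $f$ on this space is $g$, at squared $\|\cdot\|_\gamma$-distance $q$. Every other $n$-element subfamily remains linearly independent at $\eta=0$, and there its span is at squared distance at least $F>q$ from $f$. By continuity, for small $\eta>0$ the vector $g$ is the unique best $n$-term approximation of $f$.

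For the particular value

$$q=\frac{F}{1+F/t}, \tag{C3}$$

the same holds after $r$ is added to (C2). Indeed, an $n$-element subfamily containing $r$ is also linearly independent at $\eta=0$. Put $\delta=q/t$ and $\delta_0=F/t<1$, so that $\delta/(1-\delta)=\delta_0$. The squared distance from $f$ to the span of such a subfamily at $\eta=0$ is at least

$$\min_{u\in\mathbb R}\big\{(1-u\delta)^2F+u^2\gamma\beta^2\big\}=\frac{t}{1/\delta_0+\delta/(1-\delta)}>\frac t{1/\delta_0+1}=q .$$

*Realization as a problem.* Fix a sufficiently small $\eta$, and rescale all members of the family to have norm $\sqrt s$. Index them by a finite set $X'\subset\mathbb R$ containing $\{0,\dots,m\}$, and let $K'$ be their Gram matrix. They span $H'$, so $H'$ can be identified with $\mathscr H_{K'}(X')$.

Put $Y=\{1\}$. Give $X'$ the measure that is $1-\zeta$ times the original one plus $\zeta$ times the uniform one. For $0<\zeta<1$, the problem is nondegenerate. At $\zeta=0$, its inner product $\langle\cdot,\cdot\rangle_\gamma$ is the one used above, and $f_\gamma=f$.

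The inner product, $f_\gamma$, and the projections on the finitely many spans depend continuously on $\zeta$. The strict inequalities above therefore persist for small $\zeta$, and $f_\gamma-f_n\to r$ as $\zeta\to0$. Thus

$$\|f_n-f_\gamma\|_K^2\to\frac{q-q^2}\gamma .$$

As $q\in(0,F)$ is arbitrary and $F$ can be arbitrarily close to $\Phi_n$, this proves (ii).

For (iii), use (C3), and let $x_*\in X'$ be the point corresponding to $r$. Then $r(x_*)^2=s\|r\|_K^2=s(q-q^2)/\gamma$. Since $F/2<q<1/2$, we have $q-q^2\ge(F/2)(1-F/2)$. Letting $F\to\Phi_n$ and using $\Psi_n\le\Phi_n(1-\Phi_n/2)$, we obtain $\alpha_n\ge1/2$.

Finally, fix $a$, let $n\to\infty$, and choose $m$ so that $F/F_n(a)\to1$. Then $F\to0$ with $t$ fixed, so $q-q^2\sim F_n(a)$. Proposition 3.1 gives

$$\liminf_{n\to\infty}\alpha_n\ge\frac{1-a/s}{(1+a/\gamma)^2}.$$

Letting $a\to0$ completes the proof. □
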